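# Minimax-Optimal Least-Squares Monte Carlo for the Estimation of Enterprise Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares Monte Carlo estimates a firm's capital at a risk horizon from simulated cash flows. Ha and Bauer showed that, when simulation error is ignored, the best $M$ basis functions are the leading left singular functions of a compact valuation operator. We treat the corresponding minimax problem with simulation error included. For every known bounded valuation operator with an atomless scenario distribution, we determine within a factor $\sqrt2$ the smallest worst-case root mean squared error, over square-integrable cash flows, that is attainable with $M$ basis functions and $N$ cash flow evaluations. The lower bound covers adaptive and nonlinear methods, and no bound in terms of the singular values alone has a smaller universal factor. The upper bound is attained by a variant of least-squares Monte Carlo that uses importance sampling and shrinkage. For nondegenerate Gaussian transitions, the optimal mean squared error is asymptotic to an explicit multiple of $1/N$. Without a change of the sampling distribution it is polynomially larger, and we find its exact order.

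**Keywords:** risk management, least-squares Monte Carlo, basis functions, importance sampling, minimax error.

## 1 Introduction

To determine its economic capital, a bank or an insurer has to value its positions in every state that may prevail at a future date. Each value is a conditional expectation of later cash flows, and projecting these cash flows is expensive. Least-squares Monte Carlo (LSM) therefore projects them in only $N$ scenarios and regresses the results on $M$ functions of the state.

Ha and Bauer (2019) study this method through the *valuation operator* $L$, which maps a cash flow function to the capital it generates. Let $\omega_1\ge\omega_2\ge\dots$ be the singular values of $L$. Their main result (Proposition 4.1) says that, for compact $L$, the first $M$ left singular functions minimize the worst-case approximation error, which then equals $\omega_{M+1}$. For the simulated estimator, their Proposition 4.2 states the mean squared error

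$$O\big(M/N+\omega_M^2\big), \tag{1}$$

provided that the conditional variance is bounded, the singular functions are uniformly bounded, and $M^2/N\to0$. The optimality statement thus concerns an infinite simulation budget. The rate (1) has no matching lower bound, and its assumptions exclude the Gaussian model.

We optimize the basis functions, the scenarios, and the estimator together, for each finite budget. The operator is known, the scenario distribution has no atoms, and cost is the number of cash flow evaluations. Let $\mathcal E_{M,N}$ be the smallest worst-case root mean squared error, relative to the $L^2$ norm of the cash flow. Our main result, Theorem 4.1, is

$$\max\{\omega_{M+1},t_N\}\ \le\ \mathcal E_{M,N}\ \le\ \sqrt2\,\max\{\omega_{M+1},t_N\},$$

where

$$t_N=\min\Big\{t\ge0:\ \sum_{k\ge1}(\omega_k-t)_+^2\le Nt^2\Big\}. \tag{2}$$

This holds for all $M$ and $N$ and needs neither compactness nor the three conditions behind (1). Both constants are best possible. The optimality result of Ha and Bauer is recovered as $N\to\infty$.

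With $M$ unrestricted, the optimal mean squared error has the order of $N^{-1}\sum_{k\le N}\omega_k^2$. Table 1 compares it with (1). The improvement requires a different algorithm, which keeps the singular basis but changes the scenario distribution and the coefficient estimates.

| Singular values | Expression (1), minimized over $M$ | Optimal mean squared error |
|---|---|---|
| $\omega_k\asymp k^{-a}$, $0<a<1/2$ | $N^{-2a/(2a+1)}$ | $N^{-2a}$ |
| $\omega_k\asymp k^{-1/2}$ | $N^{-1/2}$ | $N^{-1}\log N$ |
| $\omega_k\asymp k^{-a}$, $a>1/2$ | $N^{-2a/(2a+1)}$ | $N^{-1}$ |
| Nondegenerate Gaussian, dimension $d$ | $N^{-1}(\log N)^d$ | $N^{-1}$ |

*Table 1: Orders of magnitude. The middle column disregards the conditions under which (1) is stated.*

We also characterize the optimal error, again within $\sqrt2$, when the scenario distribution is prescribed. In the nondegenerate Gaussian model, the best worst-case mean squared error obtainable from ordinary paths has the exact order

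$$N^{-\frac{1-\lambda_1}{1+\lambda_1}}\,(\log N)^{-\frac{\lambda_1}{1+\lambda_1}},$$

where $\lambda_1$ is the largest squared canonical correlation between the states at the risk horizon and at the first payment date. An explicit inflation of the variances at that date restores the rate $1/N$, with the optimal constant.

### Related Literature and Organization of the Paper

LSM goes back to work on American options, notably Longstaff and Schwartz (2001). Its use for risk estimation is analyzed by Broadie et al. (2015), Benedetti (2017), and Ha and Bauer (2019), and by Liu et al. (2023) for sieves. Glasserman and Yu (2004a) show that unbounded polynomial bases can require very many paths. The weighted sampling of Cohen and Migliorati (2017) removes such instability, but for noisy observations their bound retains a term of order $M/N$.

The closest upper bounds come from likelihood ratio methods. Zhang et al. (2022) obtain the mean squared error $O(1/N)$ for a given sampling density, under a moment condition on the weighted payoff. Feng and Song (2020) optimize the sampling within a family of such estimators. Our results determine exactly when $1/N$ is attainable uniformly over square-integrable payoffs, give the best constant among all methods, and give the optimal order when it is not attainable.

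The ingredients of our algorithm are known. They are quasi-regression (An and Owen, 2001), regression on later states (Glasserman and Yu, 2004b), sampling proportional to squared column norms (Drineas et al., 2006), and shrinkage in the manner of Pinsker (1980). Boudabsa and Filipović (2022) combine regression on later states with a change of sampling measure. Our main contribution is the converse: every method is matched, within $\sqrt2$, by a linear one of this kind.

The closest lower bound is due to Mathé (1995), who finds the optimal error $1/(1+\sqrt N)$ for Monte Carlo integration on $L^2$. This is the value of (2) for an operator of rank and norm one. Novak (1992) treats general Hilbert space operators when arbitrary linear functionals can be observed. Wasilkowski and Woźniakowski (2007) and Krieg (2019) use function values to recover a function from a compactly embedded space; see Krieg and Ullrich (2026) for a survey. Here the sampled function has no regularity, and all smoothing comes from the operator. Heinrich (2024) shows that adaptive sampling can improve the rate for parametric integration in other norms, so it has to be accounted for. Our proof combines the averaging method of Bakhvalov (1959), the argument behind the van Trees inequality (Gill and Levit, 1995), and duality. Related Gaussian-prior bounds for random-design regression with exogenous noise appear in Pathak et al. (2024). To our knowledge, the two-sided bounds for general $L$ and the Gaussian rate above are new.

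Section 2 describes the framework and the algorithm. Section 3 gives the error bound and its converse. Section 4 contains the minimax theorems, Section 5 evaluates them for an annuity model, and Section 6 concludes. Proofs are in the Appendix.

## 2 The LSM Approach

### 2.1 Simulation Framework

Let $Y$ be a Markov state process in $\mathbb R^d$ that follows its physical dynamics up to the risk horizon $\tau$ and its risk-neutral dynamics afterwards. Payments occur on a finite set $\mathcal T$ of dates after $\tau$. A payment at $\tau$ needs no conditional expectation and can be added separately. Capital is an element of $\mathcal G=L^2(\mathbb P_{Y_\tau})$.

We consider a finite atomless measure $\nu$ on a standard Borel space $\mathcal Z$ of *scenarios*, and a nonzero bounded linear operator

$$L:L^2(\nu)\to\mathcal G.$$

A *model* is a measurable, square-integrable function $x:\mathcal Z\to\mathbb R$, and its capital is $C_\tau=Lx$. This covers two ways of counting cost.

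- **Date formulation.** Here $\mathcal Z=\mathcal T\times\mathbb R^d$, the restriction of $\nu$ to $\{j\}\times\mathbb R^d$ is the law of $Y_j$, and $Lx=\sum_j\mathbb E[x(j,Y_j)\mid Y_\tau]$. This is the operator of Ha and Bauer. One evaluation of $x$ is one cash flow.
- **Path formulation.** Here $\nu$ is the law of $Z=(Y_j)_{j\in\mathcal T}$ and $Lx=\mathbb E[x(Z)\mid Y_\tau]$. One evaluation is the total discounted cash flow along a path.

The two coincide when there is one payment date.

The singular values are $\omega_k=\inf\{\|L-F\|:\operatorname{rank}F<k\}$. Their limit $\omega_\infty$ is zero exactly when $L$ is compact. We use the following standard facts (Gohberg and Krein, 1969, Ch. II). For the indices with $\omega_k>\omega_\infty$, there are orthonormal right and left singular functions $s_k$ and $\varphi_k$ with

$$Ls_k=\omega_k\varphi_k,\qquad L^*\varphi_k=\omega_ks_k.$$

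For $t\ge\omega_\infty$, the norm of $L$ on the orthogonal complement of $\{s_k:\omega_k>t\}$ is at most $t$.

**Definition 2.1.** A *procedure* $A$ with budget $N$ draws a random seed and evaluates $x$ at scenarios $Z_1,\dots,Z_N$. Each $Z_i$ is a measurable function of the seed and of $x(Z_1),\dots,x(Z_{i-1})$. The output $A(x)\in\mathcal G$ is a measurable function of the seed and all $N$ values. The *error* $e(A)$ is the infimum of the constants $e\ge0$ such that

$$\mathbb E\|Lx-A(x)\|^2\le e^2\|x\|^2\quad\text{for every model }x.$$

The procedure has *design* $q$, a probability density with respect to $\nu$, if for every model the average of the laws of $Z_1,\dots,Z_N$ is $q\,d\nu$.

The error $e(A)$ is the randomized counterpart of the operator norm by which Ha and Bauer define robustness. A procedure may use full knowledge of $L$ and any amount of auxiliary simulation. In the path formulation, ordinary LSM and standard nested simulation have design $q=1$. So does any nonlinear regression fitted to ordinary paths.

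### 2.2 An LSM Algorithm with Importance Sampling and Shrinkage

**Algorithm 2.1.** Fix $N$ and a threshold $t\ge\omega_\infty$ with $H_t^2=\sum_k(\omega_k-t)_+^2<\infty$. If $H_t=0$, return zero. Otherwise:

- Draw $Z_1,\dots,Z_N$ independently from $q_t\,d\nu$, where
$$q_t=H_t^{-2}\sum_{\omega_k>t}(\omega_k-t)^2s_k^2 .$$
- For each $k$ with $\omega_k>t$, compute
$$\hat\alpha_k=\frac{\omega_k-t}{N}\sum_{i=1}^N\frac{x(Z_i)\,s_k(Z_i)}{q_t(Z_i)} .$$
- Return $A_t(x)=\sum_{\omega_k>t}\hat\alpha_k\varphi_k$.

This is a penalized least-squares fit. The quantity $\tilde\alpha_k=\omega_k\hat\alpha_k/(\omega_k-t)$ is unbiased for $\langle C_\tau,\varphi_k\rangle$. For a finite basis, $\sum_k(\alpha_k^2-2\alpha_k\tilde\alpha_k)$ therefore estimates $\|C_\tau-\sum_k\alpha_k\varphi_k\|^2$ without bias, up to an additive constant. Adding the penalty $\sum_kt\alpha_k^2/(\omega_k-t)$ and minimizing gives $\hat\alpha$. The scenarios do not depend on $x$, so one set serves all portfolios.

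## 3 Convergence of the Algorithm

### 3.1 A Finite-Sample Error Bound

For $b\in L^2(\nu;\mathcal G)$, write $Bx=\int x\,b\,d\nu$. The squared Hilbert–Schmidt norm of $B$ is $\int\|b(z)\|^2\,\nu(dz)$.

**Proposition 3.1.** *Let $q$ be a probability density with $\|b(z)\|^2\le K^2q(z)$ almost everywhere, and draw $Z_1,\dots,Z_N$ independently from $q\,d\nu$. Then*

$$A_{b,q}(x)=\frac1N\sum_{i=1}^N\frac{x(Z_i)\,b(Z_i)}{q(Z_i)}\qquad\text{satisfies}\qquad e(A_{b,q})^2\le\|L-B\|^2+\frac{K^2}{N}.$$

*In particular, Algorithm 2.1 satisfies*

$$e(A_t)^2\le t^2+\frac1N\sum_k(\omega_k-t)_+^2. \tag{3}$$

With $t=\omega_{M+1}$, the algorithm uses at most $M$ basis functions. For every model and all $M$ and $N$, we obtain

$$\mathbb E\|C_\tau-A_t(x)\|^2\le\Big(\omega_{M+1}^2+\frac1N\sum_{k\le M}\omega_k^2\Big)\|x\|^2. \tag{4}$$

Thus the $k$-th basis function costs $\omega_k^2/N$ in variance, compared with $1/N$ in (1). Ordinary LSM correlates the cash flow with $\varphi_k(Y_\tau)$, which has norm one. In the path formulation, Algorithm 2.1 works instead with $\mathbb E[\varphi_k(Y_\tau)\mid Z]=\omega_ks_k(Z)$, which has norm $\omega_k$.

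A finer analysis of ordinary LSM could not give (4). Suppose that $\operatorname{Var}(x(Z)\mid Y_\tau)\ge\sigma^2>0$ and that the empirical Gram matrix $\hat G$ of $M$ orthonormal regressors is almost surely invertible. Given the states at $\tau$, the covariance matrix of the least-squares coefficients is at least $\sigma^2\hat G^{-1}/N$. Since $\mathbb E\operatorname{tr}\hat G^{-1}\ge M^2/\mathbb E\operatorname{tr}\hat G=M$, the mean squared error is at least $\sigma^2M/N$.

### 3.2 A Converse for Arbitrary Procedures

The next result is the key step. It extracts a function $b$ as above from any procedure, however that procedure chooses its scenarios and processes their values.

**Proposition 3.2.** *Let $A$ be a procedure with budget $N$ and $e=e(A)<\infty$.*

1. *There is $b\in L^2(\nu;\mathcal G)$ with $\|L-B\|\le e$ and $\int\|b\|^2d\nu\le Ne^2$.*
2. *If $A$ has design $q$, then $b$ can be chosen so that, in addition, $\|b\|^2\le Ne^2q$ almost everywhere.*

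*If $e$ is instead any constant such that $\mathbb E\|Lx-A(x)\|^2\le e^2$ for all $\|x\|\le1$, both statements hold with $\|L-B\|\le\pi e$ in place of $\|L-B\|\le e$.*

The last sentence covers procedures that are told a bound on the size of the portfolio in advance.

Let $\mathcal E_N(q)$ be the infimum of $e(A)$ over procedures with budget $N$ and design $q$. Propositions 3.1 and 3.2 immediately give the following.

**Corollary 3.1.** *Let $t_N(q)$ be the infimum of all $t$ for which some $b$ satisfies $\|L-B\|\le t$ and $\|b\|^2\le Nt^2q$ almost everywhere. Then*

$$t_N(q)\le\mathcal E_N(q)\le\sqrt2\,t_N(q).$$

## 4 Choice of Basis Functions and Scenarios

### 4.1 Robust Basis Functions for a Finite Budget

**Definition 4.1.** $\mathcal E_{M,N}$ is the infimum of $e(A)$ over all choices of $M$ basis functions in $\mathcal G$ and all procedures with budget $N$ whose output lies in their span. We write $\mathcal E_N=\mathcal E_{\infty,N}$ when the output is unrestricted, and set $\omega_{\infty+1}=\omega_\infty$.

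**Theorem 4.1.** *Let $\nu$ be finite and atomless, let $L$ be bounded, and define $t_N$ by (2). For all $N\in\mathbb N$ and $M\in\mathbb N\cup\{\infty\}$,*

$$\max\{\omega_{M+1},t_N\}\le\mathcal E_{M,N}\le\sqrt2\,\max\{\omega_{M+1},t_N\}. \tag{5}$$

*Algorithm 2.1 with $t=\max\{\omega_{M+1},t_N\}$ achieves the upper bound. Moreover,*

$$\frac1{4N}\sum_{k\le N}\omega_k^2\ \le\ \mathcal E_N^2\ \le\ \frac1N\sum_{k\le N}\omega_k^2. \tag{6}$$

For fixed $M$, (4) and (5) give $\mathcal E_{M,N}\to\omega_{M+1}$ as $N\to\infty$, and the limit is achieved by the left singular functions. This is the robustness result of Ha and Bauer. For a finite budget, the theorem also says how many functions to use: those with $\omega_k>t_N$ suffice.

**Corollary 4.1.** *As $N\to\infty$, we have $\mathcal E_N\to\omega_\infty$ and*

$$N\mathcal E_N^2\to\sum_k\omega_k^2\in(0,\infty]. \tag{7}$$

*In the date formulation, if each pair $(Y_\tau,Y_j)$ has a joint density, the limit in (7) equals*

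$$\sum_{j\in\mathcal T}\iint\pi_{Y_j|Y_\tau}(z|y)\,\pi_{Y_\tau|Y_j}(y|z)\,dz\,dy, \tag{8}$$

*where $\pi_{\cdot|\cdot}$ denotes a conditional density.*

Compactness is therefore necessary and sufficient for the worst-case error to vanish. Ha and Bauer use the finiteness of the integrals in (8) as a sufficient condition for compactness (their Lemma 2.3). By Corollary 4.1, this condition is equivalent to the rate $1/N$, and (8) is the optimal constant.

### 4.2 Sharpness of the Constants

The gap in (5) is not caused by the proof. The singular values do not determine the error more precisely.

**Proposition 4.1.** *For every $c<\sqrt2$, there are a budget $N$ and two conditional expectation operators, with atomless scenario distributions and identical singular values, whose errors $\mathcal E_N$ differ by a factor greater than $c$. Hence neither universal constant in (5) can be improved.*

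### 4.3 Gaussian Transition Densities

We use the path formulation and denote by $W$ the state at the first payment date. Assume that $(Y_\tau,W)$ is Gaussian and *nondegenerate*, meaning that its covariance matrix and the cross-covariance matrix of $Y_\tau$ and $W$ are nonsingular. The Markov dynamics after the first payment date are arbitrary.

After invertible affine changes of coordinates, $Y_\tau$ and $W$ are standard normal, and the pairs $(Y_{\tau,i},W_i)$ are independent with correlations $\sqrt{\lambda_i}$, where $1>\lambda_1\ge\dots\ge\lambda_d>0$. By the Markov property, $Lx$ depends on $x$ only through $\mathbb E[x(Z)\mid W]$. The singular system is therefore the one in Proposition 4.3 of Ha and Bauer. For $m\in\mathbb N_0^d$,

$$\omega_m=\prod_i\lambda_i^{m_i/2},\qquad\varphi_m=h_m(Y_\tau),\qquad s_m=h_m(W),$$

where $h_m$ is the product of normalized Hermite polynomials of degrees $m_1,\dots,m_d$. A scalar index $k$ continues to refer to the decreasing order. Put

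$$H^2=\prod_i\frac1{1-\lambda_i},\qquad\kappa=\prod_i\frac{\sqrt{1-\lambda_i}}{1-\sqrt{\lambda_i}}.$$

Let $q^*$ be the design that draws the $W_i$ as independent centered normal variables with variances $(1+\lambda_i)/(1-\lambda_i)$, and then continues the path with the original dynamics.

**Theorem 4.2.** *In this setting, the following hold.*

1. *For every $N$,*
$$\frac{H}{\sqrt N+\kappa}\le\mathcal E_N\le\frac H{\sqrt N}.$$
*For every $M$, the estimator $A_{b,q^*}$ with $b=\sum_{k\le M}\omega_ks_k\varphi_k$ has squared error at most $\omega_{M+1}^2+H^2/N$. It is asymptotically optimal, including the constant, for a suitable $M=O((\log N)^d)$.*
2. *For ordinary paths, that is, for the design $q=1$,*
$$\mathcal E_N(1)^2\asymp N^{-\frac{1-\lambda_1}{1+\lambda_1}}(\log N)^{-\frac{\lambda_1}{1+\lambda_1}}\qquad(N\to\infty),$$
*with constants depending only on $\lambda_1,\dots,\lambda_d$.*

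By the second part, (1) cannot be extended to the Gaussian model uniformly over normalized payoffs, whichever estimator is applied to ordinary paths. The obstruction is a payoff on a tail event of probability $1/N$. The polynomial exponent is the one suggested by the hypercontractive inequality of Nelson (1973), although our proof does not use it.

## 5 Application

Ha and Bauer (2019, Sec. 5.2) consider a Variable Annuity with a guaranteed minimum income benefit, driven by equity, interest rate, and mortality risk. They report

$$(\lambda_1,\lambda_2,\lambda_3)=(0.1490,\ 0.0671,\ 0.0004).$$

We take these rounded values as exact and evaluate Theorem 4.2 for the conditional expectation of the terminal payoff. The figures below are values of our bounds, not simulation results.

We find $H\approx1.1225$ and $\kappa\approx2.00$. The design $q^*$ multiplies the variances of the three canonical coordinates by about $1.350$, $1.144$, and $1.001$. For $N=100{,}000$, every procedure has error at least $3.52\times10^{-3}$. There are 45 singular values with $\omega_k^2>10^{-7}$. With the corresponding basis functions and the design $q^*$, the error is at most $3.57\times10^{-3}$. With ordinary paths, the best worst-case mean squared error has order about $N^{-0.741}(\log N)^{-0.130}$.

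These statements concern all square-integrable payoffs in the framework. A particular contract may be much easier than the worst case. If a proxy $x_0$ with known value $Lx_0$ is available, applying the algorithm to $x-x_0$ replaces $\|x\|$ by $\|x-x_0\|$ in every upper bound. The upper bounds also pass to Expected Shortfall at level $\alpha$, which is Lipschitz on $\mathcal G$ with constant $(1-\alpha)^{-1/2}$.

## 6 Conclusion

For a known bounded valuation operator with an atomless scenario distribution, the singular values determine the minimax error within a sharp factor $\sqrt2$, for every budget and every number of basis functions. The left singular functions achieve this accuracy when the scenarios and the coefficient estimates are also adapted to the operator.

Two questions remain outside our analysis. First, we do not charge for computing the singular system or for sampling from the design. Methods that learn the operator from data, such as that of Ramos et al. (2026), may help with this step. Second, our lower bounds concern the whole capital function. A single risk measure may be easier to estimate, and we make no optimality claim for that problem.

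## Appendix: Proofs and Technical Material

### Proof of Proposition 3.1

The summands are independent. They have mean $Bx$, because $b=0$ almost everywhere on $\{q=0\}$. Their second moment is $\int_{q>0}x^2\|b\|^2/q\,d\nu\le K^2\|x\|^2$. Adding squared bias and variance gives the first claim.

Algorithm 2.1 is the case $b=\sum_{\omega_k>t}(\omega_k-t)s_k\varphi_k$, $q=q_t$, and $K=H_t$. Here $(L-B)s_k=t\varphi_k$ whenever $\omega_k>t$. On the orthogonal complement of these $s_k$, the operator $L-B$ equals $L$, has norm at most $t$, and takes values orthogonal to the corresponding $\varphi_k$. Hence $\|L-B\|\le t$, which gives (3). If $H_t=0$, then $\|L\|\le t$ and (3) holds as well. $\square$

### Proof of Proposition 3.2

Let $\mathcal U$ be the space of simple functions $u:\mathcal Z\to\mathcal G$, modulo null sets. Diagonalizing the finite-rank operator $\int u\otimes u\,d\nu$ shows that each $u\ne0$ has a representative

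$$u(z)=\sum_{k=1}^mg_k(z)f_k,$$

where the $f_k$ are orthonormal and the $g_k$ are simple, nonzero, and orthogonal in $L^2(\nu)$. Define

$$\ell(u)=\sum_k\langle Lg_k,f_k\rangle,\qquad\|u\|_*=\sum_k\|g_k\|.$$

The functional $\ell$ is linear, since it is induced by the bilinear form $(g,f)\mapsto\langle Lg,f\rangle$. The quantity $\|u\|_*$ is a norm, namely the trace norm of $x\mapsto\int xu\,d\nu$. Define also the seminorm

$$R(u)=\sqrt N\Big(\int\|u\|^2d\nu\Big)^{1/2}\ \text{ in part 1},\qquad R(u)=\sqrt N\int\|u\|\sqrt q\,d\nu\ \text{ in part 2}.$$

Steps 1 to 4 prove that

$$\ell(u)\le e\,\big(\|u\|_*+R(u)\big). \tag{9}$$

Fix $u\neq0$ and $\eta>0$, and write $R=R(u)$.

*Step 1: A variance profile.* There is a simple function $v>0$ such that

$$\int v\,d\nu\le R+\eta,\qquad\mathbb E\sum_{i=1}^N\frac{\|u(Z_i)\|^2}{v(Z_i)}\le R+\eta\quad\text{for every model}. \tag{10}$$

In part 1, take $v=N\|u(\cdot)\|^2/R+\eta/\nu(\mathcal Z)$. Its integral is $R+\eta$, and each ratio in (10) is at most $R/N$.

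In part 2, the expectation in (10) equals $N\int\|u\|^2q/v\,d\nu$. For $v_0=\sqrt{Nq}\,\|u(\cdot)\|+\eta/\nu(\mathcal Z)$, this expression is at most $R$, and $\int v_0\,d\nu=R+\eta$. Approximate $v_0$ from below by simple functions that are at least $\eta/\nu(\mathcal Z)$. By dominated convergence, one of them satisfies (10).

*Step 2: A random model.* Let $\delta>0$. Since $\nu$ is finite and atomless, there is a finite partition of $\mathcal Z$ into cells $c$ of measure at most $\delta$ on which $v$ and all $g_k$ are constant. Independently of the seed, draw

$$x=\sum_k\theta_kg_k+\zeta,\qquad\zeta=\sum_c\sqrt{v(c)}\,\xi_c\mathbf 1_c.$$

All $\theta_k$ and $\xi_c$ are independent, and the $\xi_c$ are standard normal. The density $p_k$ of $\theta_k$ is either centered normal with variance $a_k$, or equal to $r_k^{-1}\cos^2(\pi\theta/(2r_k))$ on $[-r_k,r_k]$ and zero elsewhere. Both are continuously differentiable. The Fisher information $I_k=\int(p_k')^2/p_k$ equals $1/a_k$ and $\pi^2/r_k^2$, respectively.

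By the Cauchy–Schwarz inequality on each cell,

$$\sum_k\mathbb E\langle L\zeta,f_k\rangle^2=\sum_k\sum_cv(c)\Big(\int_cL^*f_k\,d\nu\Big)^2\le m\|v\|_\infty\|L\|^2\delta. \tag{11}$$

*Step 3: An information inequality.* Run $A$ on this model. The output is square-integrable because $e(A)<\infty$. Let $\mathcal V$ be the set of cells that contain one of $Z_1,\dots,Z_N$, and put

$$D_k=-\frac{p_k'(\theta_k)}{p_k(\theta_k)}-\sum_{c\in\mathcal V}\frac{g_k(c)\,\xi_c}{\sqrt{v(c)}}.$$

Given the seed and $\theta$, the next cell to be visited is determined by the $\xi_c$ of the cells already visited. The variable $\xi_c$ of a new cell is therefore conditionally standard normal. In the order of first visits, the sum in $D_k$ is a sum of martingale differences, and it has conditional mean zero given the seed and $\theta$. With (10), this gives

$$\sum_k\mathbb ED_k^2=\sum_kI_k+\mathbb E\sum_{c\in\mathcal V}\frac{\|u(c)\|^2}{v(c)}\le\sum_kI_k+R+\eta. \tag{12}$$

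We claim that

$$\mathbb E\big[D_k\langle A(x),f_k\rangle\big]=0,\qquad\mathbb E[D_k\theta_l]=\mathbf 1_{\{k=l\}}. \tag{13}$$

Fix the seed, and let $X_c$ be the value of $x$ on $c$. If two vectors $(X_c)$ agree on the cells visited under the first, the two runs coincide, by induction on the evaluations. Consequently, for each fixed set $V$ of cells, the indicator of $\{\mathcal V=V\}$ is a function $\chi_V(X_V)$ of $X_V=(X_c)_{c\in V}$ alone. On this event, the output is a function $A_V(X_V)$.

With $\phi$ the standard normal density, the joint density of $(\theta,X_V)$ is

$$p_V(\theta,y)=\prod_kp_k(\theta_k)\prod_{c\in V}\frac1{\sqrt{v(c)}}\,\phi\bigg(\frac{y_c-\sum_k\theta_kg_k(c)}{\sqrt{v(c)}}\bigg).$$

On $\{\mathcal V=V\}$ we have $D_k=-\partial_{\theta_k}\log p_V(\theta,X_V)$. The products in (13) are integrable by the Cauchy–Schwarz inequality. Fubini's theorem and integration by parts show that, given the seed, their expectations are

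$$-\sum_V\int\chi_V(y)\langle A_V(y),f_k\rangle\int\partial_{\theta_k}p_V\,d\theta\,dy=0$$

and

$$-\sum_V\int\chi_V(y)\int\theta_l\,\partial_{\theta_k}p_V\,d\theta\,dy=\mathbf 1_{\{k=l\}}\sum_V\iint\chi_V\,p_V\,d\theta\,dy=\mathbf 1_{\{k=l\}}.$$

This proves (13).

By (13), $\ell(u)=\sum_k\mathbb E\big[D_k\langle Lx-A(x)-L\zeta,f_k\rangle\big]$. The inequalities of Cauchy–Schwarz, Minkowski, and Bessel, together with (11), yield

$$\ell(u)\le\Big(\sum_k\mathbb ED_k^2\Big)^{1/2}\Big(\big(\mathbb E\|Lx-A(x)\|^2\big)^{1/2}+O(\sqrt\delta)\Big). \tag{14}$$

*Step 4: Choice of the prior.* Take normal priors with $a_k=1/\|g_k\|$. Then $\sum_kI_k=\|u\|_*$ and $\mathbb E\|x\|^2=\|u\|_*+\int v\,d\nu$. Since $\mathbb E\|Lx-A(x)\|^2\le e^2\,\mathbb E\|x\|^2$, inserting (10) and (12) in (14) and letting $\delta\to0$ gives $\ell(u)\le e(\|u\|_*+R+\eta)$. Letting $\eta\to0$ proves (9).

*Step 5: Duality.* By (9), the functional $(u,u)\mapsto\ell(u)$ on the diagonal of $\mathcal U\times\mathcal U$ is dominated by the seminorm $e\|u_1\|_*+eR(u_2)$. A Hahn–Banach extension gives linear functionals $\ell_1,\ell_2$ on $\mathcal U$ with

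$$\ell=\ell_1+\ell_2,\qquad|\ell_1(u)|\le e\|u\|_*,\qquad|\ell_2(u)|\le eR(u).$$

In part 1, the Riesz theorem gives $\ell_2(u)=\int\langle u,b\rangle d\nu$ with $\int\|b\|^2d\nu\le Ne^2$.

In part 2, we use that the dual of $L^1(\mu;\mathcal G)$ is $L^\infty(\mu;\mathcal G)$ for a finite measure $\mu$ and a Hilbert space $\mathcal G$ (Diestel and Uhl, 1977, Ch. IV). With $d\mu=\sqrt q\,d\nu$, we obtain the same representation with $b=\sqrt q\,b_0$ and $\|b_0(z)\|\le e\sqrt N$.

In both cases, for simple $g$ and $f\in\mathcal G$,

$$|\langle(L-B)g,f\rangle|=|\ell_1(gf)|\le e\|g\|\|f\|.$$

Simple functions are dense, so $\|L-B\|\le e$.

*Step 6: The unit ball.* Now assume the error bound only for $\|x\|\le1$. Project the output onto the ball of radius $\|L\|$. This preserves the bound and the design, and it makes the output bounded, so Step 3 applies.

Let $\Lambda=\pi\|u\|_*+R+\eta$ and $0<\gamma<1/\Lambda$. In Steps 2 and 3, replace $v$ by $\gamma v$ and use the compactly supported priors with $r_k^2=\gamma\pi/\|g_k\|$. Then (12) becomes $\sum_k\mathbb ED_k^2\le\Lambda/\gamma$.

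By orthogonality, $\|\sum_k\theta_kg_k\|^2\le\gamma\pi\|u\|_*$. The variable $\|\zeta\|^2$ has mean at most $\gamma(R+\eta)$ and variance $O(\delta)$. Each $\langle\zeta,g_k\rangle$ has mean zero and variance $O(\delta)$. Since $\gamma\Lambda<1$, it follows that $\mathbb P(\|x\|>1)\to0$ as $\delta\to0$, while $\mathbb E\|x\|^4$ stays bounded. Therefore

$$\mathbb E\|Lx-A(x)\|^2\le e^2+\|L\|^2\,\mathbb E\big[(1+\|x\|)^2\mathbf 1_{\{\|x\|>1\}}\big]=e^2+o(1).$$

Now (14) gives $\ell(u)\le e\sqrt{\Lambda/\gamma}$. Letting $\gamma\uparrow1/\Lambda$ and then $\eta\to0$, we obtain $\ell(u)\le e(\pi\|u\|_*+R(u))$. Step 5, with $\pi\|\cdot\|_*$ in place of $\|\cdot\|_*$, completes the proof. $\square$

### Proof of Theorem 4.1

Let $A$ have budget $N$ and finite error $e$, and take $B$ from part 1 of Proposition 3.2. The definition of singular values gives $\omega_k\le e+\omega_k(B)$. Hence

$$\sum_k(\omega_k-e)_+^2\le\sum_k\omega_k(B)^2=\int\|b\|^2d\nu\le Ne^2,$$

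so $e\ge t_N\ge\omega_\infty$. (The minimum in (2) exists by monotone convergence.) If the output lies in a subspace of dimension at most $M<\infty$, with orthogonal projection $P$, then $\|Lx-A(x)\|\ge\|Lx-PLx\|$. Thus $e\ge\|L-PL\|\ge\omega_{M+1}$. This proves the lower bound in (5).

For $t=\max\{\omega_{M+1},t_N\}$, at most $M$ singular values exceed $t$, and $H_t^2\le Nt_N^2\le Nt^2$. So (3) gives $e(A_t)^2\le2t^2$.

For the upper bound in (6), apply (3) with $t=\omega_{N+1}$:

$$\mathcal E_N^2\le\frac1N\sum_{k\le N}\big(t^2+(\omega_k-t)^2\big)\le\frac1N\sum_{k\le N}\omega_k^2.$$

Finally, $\omega_k\le t_N+(\omega_k-t_N)_+$ and Minkowski's inequality give, for every $m$,

$$\Big(\sum_{k\le m}\omega_k^2\Big)^{1/2}\le(\sqrt m+\sqrt N)\,t_N\le(\sqrt m+\sqrt N)\,\mathcal E_N. \tag{15}$$

The choice $m=N$ is the lower bound in (6). $\square$

### Proof of Corollary 4.1

We have $\mathcal E_N\ge\omega_\infty$, and the right side of (6) tends to $\omega_\infty^2$. This proves the first limit. By (6), $N\mathcal E_N^2\le\sum_k\omega_k^2$. By (15), $\liminf_NN\mathcal E_N^2\ge\sum_{k\le m}\omega_k^2$ for every $m$. This proves (7).

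The sum $\sum_k\omega_k^2$ is the squared Hilbert–Schmidt norm of $L$. For an integral operator, this equals the squared $L^2$ norm of its kernel, whether finite or infinite. In the date formulation, the kernel with respect to $\mathbb P_{Y_\tau}\otimes\nu$ is $\pi_{Y_\tau,Y_j}(y,z)/(\pi_{Y_\tau}(y)\pi_{Y_j}(z))$, and its squared norm is (8). $\square$

### Proof of Proposition 4.1

Let $n>N\ge2$ and $\varepsilon=N^{-1/2}$, and let $Y_\tau$ be uniform on $\{1,\dots,n\}$. The scenario is $Z=(J,U)$, where $U$ is uniform on $[0,1]$ and independent of $(Y_\tau,J)$. We consider two laws for $J$.

- In framework I, $J=Y_\tau$ with probability $\varepsilon^2$, and $J=0$ otherwise.
- In framework II, $J=Y_\tau$ with probability $\varepsilon$. Otherwise $J$ is drawn afresh, uniformly from $\{1,\dots,n\}$.

With $\bar x(j)=\int_0^1x(j,u)\,du$, the operators are

$$L_{\rm I}x(y)=\varepsilon^2\bar x(y)+(1-\varepsilon^2)\bar x(0),\qquad L_{\rm II}x(y)=\varepsilon\bar x(y)+(1-\varepsilon)\mathbb E\,x(Z).$$

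In both cases $LL^*f=\varepsilon^2f+(1-\varepsilon^2)\mathbb Ef(Y_\tau)$. The nonzero singular values are therefore $1$ and $\varepsilon$, the latter with multiplicity $n-1$.

In framework I, draw $N$ independent scenarios from $\{J=0\}$ and return $1-\varepsilon^2$ times the sample mean. The squared bias is at most $\varepsilon^2\|x\mathbf 1_{\{J\ne0\}}\|^2$, and the variance is at most $\|x\mathbf 1_{\{J=0\}}\|^2/N$. So $\mathcal E_N^2\le1/N$.

In framework II, take the random model $x(j,u)=\theta+\xi_j$, where $\theta$ and the $\xi_j$ are independent centered normal variables with variances $\varepsilon$ and $1$. Then $\mathbb E\|x\|^2=1+\varepsilon$. The function $F(y)=\theta+\varepsilon\xi_y$ satisfies $\mathbb E\|Lx-F\|^2\le1/n$.

A procedure observes $\theta+\xi_j$ for at most $N$ indices. As in Step 3 above, given the seed, the event that a given set of indices is observed depends only on the values at these indices. Given the seed and the observations, $\theta$ is therefore normal with variance at least $1/(\varepsilon^{-1}+N)$. The unobserved $\xi_j$ remain standard normal and independent of $\theta$. Hence

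$$\mathbb E\|F-A(x)\|^2\ge\Big(1-\frac Nn\Big)\Big(\frac1{N+\sqrt N}+\frac1N\Big).$$

It follows that, in framework II,

$$\liminf_{n\to\infty}N\mathcal E_N^2\ge\frac1{1+\varepsilon}\Big(1+\frac1{1+\varepsilon}\Big).$$

The right side tends to $2$ as $N\to\infty$, which proves the first claim. Both errors lie in the same interval $[t_N,\sqrt2t_N]$, so neither endpoint can be improved by a universal factor. $\square$

### Proof of Theorem 4.2

Let $\phi$ now denote the standard normal density on $\mathbb R^d$, and put

$$\vartheta_i=\frac{\lambda_i}{1+\lambda_i},\qquad Q(w)=\sum_i\vartheta_iw_i^2,\qquad G(w)=\exp\Big(-\sum_i\frac{\lambda_iw_i^2}{2(1-\lambda_i^2)}\Big),\qquad c_0=\prod_i(1-\lambda_i^2)^{-1/2}.$$

Let $k_w=\sum_m\omega_mh_m(w)\varphi_m\in\mathcal G$ and $\bar x(w)=\mathbb E[x(Z)\mid W=w]$, so that $Lx=\int k_w\,\bar x(w)\phi(w)\,dw$. Mehler's formula states that, for $0<\lambda<1$,

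$$\sum_{j\ge0}\lambda^jh_j(y)h_j(y')=(1-\lambda^2)^{-1/2}\exp\Big(\frac{2\lambda yy'-\lambda^2(y^2+y'^2)}{2(1-\lambda^2)}\Big).$$

Applying it in each coordinate and rearranging gives

$$\langle k_w,k_{w'}\rangle=c_0\,e^{Q(w)/2}\,e^{Q(w')/2}\,G(w-w'). \tag{16}$$

*Part 1.* Summing geometric series gives $\sum_k\omega_k^2=H^2$ and $\sum_k\omega_k=\kappa H$. The upper bound on $\mathcal E_N$ follows from (6). The lower bound follows from (5) and

$$H^2\le\sum_k\omega_k\big(t_N+(\omega_k-t_N)_+\big)\le t_N\,\kappa H+H\sqrt N\,t_N.$$

By (16), $\|k_w\|^2\phi(w)/H^2$ is a probability density proportional to $\exp(-\frac12\sum_i(1-2\vartheta_i)w_i^2)$. Since $1-2\vartheta_i=(1-\lambda_i)/(1+\lambda_i)$, this identifies $q^*=\|k_W\|^2/H^2$. The stated $b$ satisfies $\|b\|^2\le H^2q^*$ and $\|L-B\|=\omega_{M+1}$, so Proposition 3.1 gives the error bound. Only $O((\log N)^d)$ multi-indices have $\omega_m>1/N$. Keeping these gives squared error at most $N^{-2}+H^2/N$.

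In the rest of the proof, $c$ and $C$ denote positive constants that depend only on the $\lambda_i$, and $N$ is large.

*Part 2, upper bound.* For $s>0$, apply Proposition 3.1 with $q=1$ and $b=k_W\mathbf 1_{\{Q(W)\le s\}}$. By (16), we may take $K^2=c_0e^s$.

To bound $\|L-B\|$, put $\psi=|\bar x|\sqrt\phi$ and $a=\mathbf 1_{\{Q>s\}}e^{Q/2}\sqrt\phi$. Then $\int\psi^2dw\le\|x\|^2$. We have

$$2a(w)a(w')\psi(w)\psi(w')\le a(w)^2\psi(w')^2+a(w')^2\psi(w)^2.$$

Since $G$ is even, (16) yields

$$\|(L-B)x\|^2\le c_0\iint G(w-w')\,a(w)a(w')\psi(w)\psi(w')\,dw\,dw'\le c_0\|x\|^2\sup_{w'}\int G(w-w')\,a(w)^2\,dw.$$

Because $Q(w)\le\vartheta_1|w|^2$, we have $a^2\le e^{-\beta Q}\mathbf 1_{\{Q>s\}}$ with $\beta=1/(2\vartheta_1)-1>0$.

The set $\{Q>s\}$ is covered by the $2d$ regions $\{Q>s,\ \pm w_i>\sqrt{s/(d\vartheta_i)}\}$. On each region, $Q$ is monotone in $w_i$ and $|\partial_iQ|\ge2\sqrt{\vartheta_is/d}$. Bound the $i$-th factor of $G$ by one and integrate over $w_i$ by substituting $r=Q(w)$. The result is at most $Cs^{-1/2}\int_s^\infty e^{-\beta r}dr$. The other factors of $G$ have finite integrals that do not depend on $w'$. Hence

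$$\mathcal E_N(1)^2\le Cs^{-1/2}e^{-\beta s}+c_0\,e^s/N.$$

Choose $e^s=(N/\sqrt{\log N})^{2\vartheta_1}$, so that $s\asymp\log N$. Both terms then have order $N^{2\vartheta_1-1}(\log N)^{-\vartheta_1}$, which is the asserted rate.

*Part 2, lower bound.* Let $A$ have design $1$ and finite error $e$. Choose $r$ with $\mathbb P(W_1>r)=1/N$, and let $x=\mathbf 1_{\{W_1>r\}}$. Part 2 of Proposition 3.2 gives

$$\|Lx\|\le\|(L-B)x\|+\|Bx\|\le e\|x\|+e\sqrt N\int|x|\,d\nu=2eN^{-1/2}. \tag{17}$$

For large $N$ we have $r\ge1$. A shift by $1/r$ reduces the normal density on $[r,\infty)$ by a factor of at least $\exp(1)$. Hence $\mathbb P(r<W_1\le r+1/r)\ge c/N$.

The model $x$ depends only on $W_1$, so $\|Lx\|^2$ is given by the one-dimensional version of (16). That kernel is positive everywhere and at least $c\exp(\vartheta_1r^2)$ on $[r,r+1/r]^2$. Thus

$$\|Lx\|^2\ge cN^{-2}\exp(\vartheta_1r^2).$$

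The normal tail bounds $c\,r^{-1}\exp(-r^2/2)\le1/N\le\exp(-r^2/2)$ imply $\exp(r^2/2)\ge cN/\sqrt{\log N}$. Combining these estimates with (17) gives

$$e^2\ge cN^{2\vartheta_1-1}(\log N)^{-\vartheta_1}.\qquad\square$$
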